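# Potential Splitting at the Spectral Rate: Optimal Sampling from Sums of Stochastic Nonsmooth Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithms, the cost of sampling from an $\alpha$-strongly log-concave density whose potential is a known smooth function plus $n$ nonsmooth convex terms, each accessed through bounded stochastic subgradients. A new splitting algorithm reaches Kullback–Leibler error $\varepsilon$ from a cold start in $\tilde O(1+\Lambda/\sqrt\alpha+\nu^2/\alpha)$ passes over the terms. Here $\Lambda$ is a joint Lipschitz constant, bounded by the spectral norm of the design matrix in linear models, and $\nu^2$ is the largest eigenvalue of the total noise covariance. The number of passes has no explicit dependence on the dimension, and only polylogarithmic dependence on $n$ and $1/\varepsilon$. When $\nu^2/\alpha$ exceeds an absolute constant we prove a matching lower bound, which also applies to stochastic proximity operators. Posteriors for graph trend filtering, support vector machines and logistic regression can then be sampled in time $\tilde O(d+\mathrm{nnz}(A)(1+\|A\|/\sqrt\alpha))$.

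## 1 Introduction

Many posterior distributions have a potential built from a large number of simple nonsmooth pieces: one per edge of a graph, per group of features, or per observation. Salim, Kovalev and Richtárik [23] formalized this as the problem

$$\text{sample from }\ \mu^\star\propto e^{-U},\qquad U(x)=F(x)+\sum_{i=1}^nG_i(x),\qquad G_i(x)=\mathbb E_\xi\, g_i(x,\xi),\quad x\in\mathbb R^d. \tag{1}$$

Their Stochastic Proximal Langevin Algorithm (SPLA), which builds on [11], handles one random piece at a time. Call $n$ oracle calls a *pass*. Suppose that $F$ is $\alpha$-strongly convex and $L$-smooth, and that the pieces are independent and $\ell$-Lipschitz. Their guarantee for reaching $\alpha W^2\le\varepsilon$ is then $\tilde O((Ld+n^2\ell^2)/(\alpha\varepsilon))$ passes. Later high-accuracy samplers reduce this to $\tilde O(n\ell^2/\alpha)$ passes [13, 8], which is still quadratic in $n$ overall.

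In optimization, splitting is much cheaper. The number of passes made by primal–dual methods is governed by the spectral norm of the matrix that couples the terms [6, 5]. We show that the same holds for sampling, and we find the additional price of noise.

Let $h_i(x,\xi)$ be a stochastic subgradient of $G_i$. Let $\Lambda$ and $\nu$ be such that, for all $i,x,x',\xi$,

$$\|h_i(x,\xi)\|\le\Lambda,\qquad \sum_i\big(G_i(x)-G_i(x')\big)^2\le\Lambda^2\|x-x'\|^2,\qquad \sum_i\operatorname{Cov}_\xi h_i(x,\xi)\preceq\nu^2I. \tag{2}$$

One can always take $\Lambda=\sqrt n\,\ell$ and $\nu^2=n\ell^2$, but these values are needed only when the terms, or their noise, align in a common direction. If $G_i(x)=\phi_i(A_ix)$ with $\phi_i$ convex and $1$-Lipschitz, one can take $\nu=0$ and $\Lambda=\|A\|$, where $A$ stacks the $A_i$.

## 2 Contributions

⋄ **A splitting technique with one extra velocity per term.** We introduce the *Lifted Splitting Sampler* (LSS). It follows the Hamiltonian flow of $F$ and receives velocity kicks from one term at a time. Randomly timed kicks normally create friction, which destroys acceleration. In LSS each term has its own scalar velocity, which absorbs the friction due to the mean of the subgradient. Only the friction due to the noise remains, and it enters through an operator norm.

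*Remarks:* Term-by-term kicks and subsampled thinning come from piecewise deterministic samplers [22, 4, 3], and resampling the normal velocity comes from [19]. Epigraph lifting is classical; see [10] for composite targets and [15] for kinetic dynamics in a rescaled epigraph. We lift every term separately and never evaluate any $G_i$. Function values are replaced by a randomized line integral, in the spirit of [8].

⋄ **Theory.** Theorem 1 shows that each epoch of LSS contracts the KL divergence from any initial law, up to a negligible remainder. It gives the rates in Table 1.

**Table 1.** Bounds up to logarithms. The last column is for a connected graph of bounded degree with $\lambda\sigma\ge1$ (Section 5).

| Method | Passes, $F$ strongly convex | Graph trend filtering |
|---|---|---|
| SPLA [23] | $(Ld+n^2\ell^2)/(\alpha\varepsilon)$ | $(\lambda\sigma)^2\lvert E\rvert^3/\varepsilon$ operations |
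| Proximal samplers [13, 8] | $n\ell^2/\alpha$ | $(\lambda\sigma)^2\lvert E\rvert^2$ edge evaluations |
| LSS (Corollaries 2 and 6) | $1+\Lambda/\sqrt\alpha+\nu^2/\alpha$ | $\lambda\sigma\lvert E\rvert$ operations |

*Remarks:* The high-accuracy bounds of [13, 12, 8] are quadratic in the Lipschitz constant of the whole sum or of its stochastic estimate. Liu and Chewi [14] need a restricted Gaussian oracle for the whole nonsmooth part. Sun [25] uses separate proximal oracles, but needs a warm start and a number of calls at least linear in $d$. The dimension-free analysis of the Gibbs sampler in [2] needs the nonsmooth part to be separable.

The use of a Brenier map to prove entropy decay for kinetic dynamics is due to Lu [16]; see [21, 20, 17] for Hamiltonian Monte Carlo and the bouncy particle sampler. We use a single Brenier map on space–time, an idea taken from Serre's work on gas dynamics [24]. This accommodates nonsmooth potentials and jump rates that depend on the past.

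⋄ **Online setting and optimality.** For $n=1$, LSS needs $\tilde O(1+\ell/\sqrt\alpha+\nu^2/\alpha)$ samples of $\xi$. The noise term of [8] is at least the trace of the covariance divided by $\alpha$, which can be $d$ times larger than $\nu^2/\alpha$. Theorem 4 shows that our bound is optimal for every $n$, even if each call reveals the entire function $g_i(\cdot,\xi)$. The noise part of that theorem extends the testing argument of [7].

⋄ **Scope.** Our assumptions are stronger than those of [23] in two respects. We treat $F$ as known, and we require bounded stochastic subgradients rather than bounded second moments. Some tail condition is necessary for polylogarithmic dependence on $\varepsilon$ [8]. The lower bound does not cover $\nu^2=O(\alpha)$, and we do not claim optimality for the special case of graphs.

## 3 Technical Preliminaries

We write $[a]_c=\max(-c,\min(a,c))$, and $\gamma$ for the standard Gaussian law or density in any dimension. The law of a random variable $x$ is $\mu_x$, and $W$ is the $2$-Wasserstein distance. The letters $C,c$ denote positive absolute constants that may change from line to line.

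### 3.1 Stochastic structure of the potential

**Assumption 1 (Smooth term).** $F$ is $\alpha$-strongly convex with $\alpha>0$ and has a Lipschitz gradient. We can sample from the density proportional to $e^{-F}$ and follow the flow $\ddot x=-\nabla F(x)$.

Both operations have closed forms when $F$ is quadratic. Neither involves the $G_i$.

**Assumption 2 (Nonsmooth terms).** Each $G_i:\mathbb R^d\to\mathbb R$ is convex. A call at $(i,x)$ returns $h_i(x,\xi)$ for a fresh independent copy of $\xi$. The map $h_i$ is measurable, and $\bar h_i(x):=\mathbb E_\xi h_i(x,\xi)\in\partial G_i(x)$.

**Assumption 3 (Budgets).** We know numbers $r_i\ge1$ such that, for all $i,x,x',\xi$,

1. $\|h_i(x,\xi)\|\le r_i\sqrt\alpha$;
2. $\sum_i r_i^{-2}(G_i(x)-G_i(x'))^2\le\alpha\|x-x'\|^2$;
3. $\sum_i r_i^{-1}\operatorname{Cov}_\xi h_i(x,\xi)\preceq\alpha I$.

We put $R=\sum_ir_i$, and $\tilde O$ hides powers of $\log(2R/\varepsilon)$. Under (2) we may take every $r_i$ equal to $\max(1,\Lambda/\sqrt\alpha,\nu^2/\alpha)$. The change of variables $x\mapsto\sqrt\alpha\,x$ preserves the budgets and the KL divergence. **We therefore set $\alpha=1$ in the algorithm and in its analysis.**

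### 3.2 KL divergence and optimal transport

We use four standard facts.

**(F1)** If $\mu^\star$ is $1$-strongly log-concave, then $W^2(\mu,\mu^\star)\le2\,\mathrm{KL}(\mu\mid\mu^\star)\le\int\|\nabla\log\frac{d\mu}{d\mu^\star}\|^2d\mu$ [26, Chapters 21–22].

**(F2)** Let $\rho,\tilde\rho$ be densities with finite second moments. There is a convex $\varphi$ such that $\nabla\varphi$ is a $W$-optimal map from $\rho$ to $\tilde\rho$. Moreover, $\rho=(\tilde\rho\circ\nabla\varphi)\det\nabla^2\varphi$ holds $\rho$-almost everywhere, with the Hessian taken in Alexandrov's sense [26; 18, Theorem 4.4].

**(F3)** Let $\dot z_t=w_t$, with locally bounded second moments, and put $\bar w_t=\mathbb E[w_t\mid z_t]$. Then $W(\mu_{z_0},\mu_{z_t})\le\int_0^t(\mathbb E\|\bar w_s\|^2)^{1/2}ds$ [1, Theorem 8.3.1].

**(F4)** A law $\mu$ on $\mathbb R^N$ with mean $\bar w$ and covariance $\Theta$ satisfies $\|\bar w\|^2+\operatorname{tr}\Theta-N-\log\det\Theta\le2\,\mathrm{KL}(\mu\mid\gamma)$. In particular, $\|\bar w\|^2\le2\,\mathrm{KL}(\mu\mid\gamma)$.

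## 4 The LSS Algorithm and its Convergence Rates

### 4.1 The algorithm

Fix $M\ge12$ and let $B_i=8M^2r_i$. Define the Huber function $\chi_i$ by $\chi_i(0)=0$ and $\chi_i'(s)=[s]_{B_i/2}/B_i$.

The velocity is $w=(v,u)\in\mathbb R^d\times\mathbb R^n$. Term $i$ kicks it along the vector

$$b_i(x,\xi)=(h_i(x,\xi),\,-r_ie_i),\qquad r_i\le\|b_i\|\le\sqrt2\,r_i,$$

where $e_i$ is the $i$-th basis vector of $\mathbb R^n$.

A kick replaces the component $\eta$ of $w$ along $b_i$ by a new value $\eta'$. Let $\mathcal I=[-M,M]$ and

$$\varrho(\eta)=\big(\min(\eta,M)+\tfrac14\big)_+,\qquad \varrho^*(\eta)=\max(\tfrac14,-\eta).$$

On $\mathcal I$ we have $\varrho-\varrho^*=\eta$, so $Z:=\int_{\mathcal I}\varrho\,d\gamma=\int_{\mathcal I}\varrho^*d\gamma$. Let $q=\varrho^*\mathbf 1_{\mathcal I}\gamma/Z$. The **kick rule** draws $\eta'\sim q$ if $\eta\le M$, and sets $\eta'=\eta-M$ otherwise.

> **Algorithm 1: one epoch of LSS, mapping $x^k$ to $x^{k+1}$**
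>
> 1. Set $x_0=x^k$. Independently draw $w_0\sim\gamma$, scalars $s_i^0$ with densities proportional to $e^{-\chi_i}$, and $t^*$ uniform on $[0,1]$.
> 2. Follow $\dot x=v$, $\dot v=-\nabla F(x)$, $\dot u_i=-r_i$. Give term $i$ a Poisson clock of rate $3Mr_i$. When it rings at a time $t<t^*$, do the following.
>    - **Probe.** Draw $t'$ uniform on $[0,t]$ and a fresh $\xi'$. Set
>      $$\hat a=1+B_i^{-1}\Big([s_i^0]_{B_i/4}+t\,\big[\langle b_i(x_{t'},\xi'),w_{t'}\rangle\big]_{2Mr_i}\Big).$$
>    - **Kick.** Draw a fresh $\xi$, and set $b=b_i(x_t,\xi)$ and $\eta=\langle b,w_t\rangle/\|b\|$. With probability $\hat a\|b\|\varrho(\eta)/(3Mr_i)$, draw $\eta'$ by the kick rule and add $(\eta'-\eta)b/\|b\|$ to $w_t$.
> 3. Return $x^{k+1}=x_{t^*}$.

Since $\hat a\in[\frac12,\frac32]$, the kick probability is at most one. An epoch makes $3MR$ oracle calls in expectation.

### 4.2 Main theorem

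**Theorem 1.** *Let Assumptions 1–3 hold and let $M\ge12$. For every law of $x^k$,*

$$\mathrm{KL}(\mu_{x^{k+1}}\mid\mu^\star)\le\Big(1-\frac{c}{M^6}\Big)\mathrm{KL}(\mu_{x^k}\mid\mu^\star)+CMR\,e^{-M^2/4}.$$

The complete proof is in Appendices A and B. It has three steps.

1. Relative entropy decreases along an epoch in a lifted space. The amount dissipated pays for all clipping errors (Lemma 8).
2. A Brenier map on space–time bounds the remaining entropy by the amount dissipated plus an error in the force (Lemma 9).
3. Convexity and Assumption 3 absorb the error in the force (Lemma 10).

### 4.3 Link with a convex lifted potential

Attach a height $y_i$ to each term. For $z=(x,y)$, put $s_i(z)=G_i(x)-r_iy_i$ and $\psi_i(s)=s+\chi_i(s)$. Define

$$\Psi(z)=U(x)+\sum_i\chi_i(s_i(z))=F(x)+\sum_ir_iy_i+\sum_i\psi_i(s_i(z)). \tag{3}$$

Each $\psi_i$ is convex with $\psi_i'\in[\frac12,\frac32]$, so $\Psi$ is convex. Under $\hat\mu\propto e^{-\Psi}$, the variables $x,s_1,\dots,s_n$ are independent, $x\sim\mu^\star$, and $s_i$ has density proportional to $e^{-\chi_i}$. The vector $\bar b_i=\mathbb E_\xi b_i$ is a subgradient of $s_i$.

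LSS is a kinetic sampler for $\hat\mu$, and the probe estimates $\psi_i'(s_i)$. The heights are used only in the analysis. The price of lifting is that transport distances grow, and Assumption 3(2) says that their squares at most double. This is where the spectral norm enters.

### 4.4 Explicit rates for strongly convex and convex $F$

**Corollary 2 (Strongly convex $F$).** *Let Assumptions 1–3 hold, let $\varepsilon\in(0,1)$, and draw $x^0$ from the density proportional to $e^{-F}$. With $M^2=C\log(2R/\varepsilon)$ and $k=\lceil CM^6\log(2R/\varepsilon)\rceil$,*

$$\mathrm{KL}(\mu_{x^k}\mid\mu^\star)\le\varepsilon,\qquad \alpha W^2(\mu_{x^k},\mu^\star)\le2\varepsilon.$$

*The expected number of oracle calls is $O(R\log^{9/2}(2R/\varepsilon))$. Under (2), this is*

$$\tilde O\Big(n\Big(1+\frac{\Lambda}{\sqrt\alpha}+\frac{\nu^2}{\alpha}\Big)\Big).$$

**Corollary 3 (Convex $F$).** *Let Assumption 2 and (2) hold, and let $F$ be convex with a Lipschitz gradient. Suppose that $\int\|x-\bar x\|^2d\mu^\star\le W_0^2$ for a known point $\bar x$. Run LSS with $F$ replaced by $F+\frac{\varepsilon}{2W_0^2}\|x-\bar x\|^2$. It reaches KL divergence at most $\varepsilon$ from $\mu^\star$ in an expected number of passes*

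$$\tilde O\Big(1+\frac{\Lambda W_0}{\sqrt\varepsilon}+\frac{\nu^2W_0^2}{\varepsilon}\Big).$$

The corresponding bound for SPLA is $O((Ld+n^2\ell^2)W_0^2/\varepsilon^2)$ passes [23, Corollary 2].

### 4.5 A matching lower bound

**Theorem 4.** *Let $n\ge1$, $\min(\Lambda,\nu)\ge C\sqrt\alpha$ and $\nu\le\sqrt n\,\Lambda$. Consider the instances of (1), in all dimensions, with $F=\frac\alpha2\|x\|^2$ and with linear functions $g_i(\cdot,\xi)$ satisfying (2). Suppose that each call reveals the whole function $g_i(\cdot,\xi)$ for a fresh $\xi$. If an algorithm has total variation error at most $1/10$ on all these instances, then on one of them its expected number of calls is at least*

$$c\,n\left(\frac{\Lambda/\sqrt\alpha}{\sqrt{\log(\Lambda/\sqrt\alpha)}}+\frac{\nu^2}{\alpha}\right).$$

The condition $\nu\le\sqrt n\,\Lambda$ is no restriction, since the first inequality in (2) already bounds the total covariance by $n\Lambda^2I$. In this range, stochastic proximity operators can improve on Corollary 2 by logarithmic factors at most.

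## 5 Application to Trend Filtering on Graphs and to Linear Models

When $F=\frac\alpha2\|x-\bar x\|^2$, a kick changes only the coordinates on which its term depends. The oracle bounds then become running times. We count exact real arithmetic, elementary functions, and uniform or Gaussian draws at unit cost.

**Corollary 5.** *Let $U(x)=\frac\alpha2\|x-\bar x\|^2+\sum_i\phi_i(A_ix)$. Suppose that each $\phi_i$ is convex and $1$-Lipschitz, with a subgradient computable in linear time, and that $A$ has no zero row. Then LSS reaches KL error $\varepsilon$ in expected time*

$$\tilde O\big(d+\mathrm{nnz}(A)(1+\|A\|/\sqrt\alpha)\big).$$

This covers trend filtering of every order [27], denoising with isotropic total variation or overlapping group penalties, and support vector machines and quantile regression with Gaussian priors.

It also covers logistic regression, whose smoothness bound is $L=\alpha+\|A\|^2/4$. The cost there is $\tilde O(\sqrt{L/\alpha})$ passes from a cold start, as in Nesterov's method for finding the mode. For comparison, the accelerated sampler of [9] for general smooth targets takes $\tilde O(\sqrt{L/\alpha}\,d^{1/4})$ passes from a warm start.

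Nonuniform budgets give a sharper bound for the main example of [23].

**Corollary 6.** *For every graph $(V,E)$, every $Y\in\mathbb R^V$ and all $\lambda,\sigma>0$, the posterior with potential*

$$U(x)=\frac{\|x-Y\|^2}{2\sigma^2}+\lambda\sum_{\{j,j'\}\in E}|x(j)-x(j')|$$

*can be sampled to KL error $\varepsilon$ in expected time*

$$\tilde O\Big(|V|+|E|+\lambda\sigma\sum_{j\in V}\deg(j)^{3/2}\Big).$$

For fixed $\lambda\sigma$, this is nearly linear on every family of graphs whose degree distribution has a bounded moment of order $3/2$. Whether nearly linear time is possible for all graphs and all $\lambda\sigma$ remains open.

# Appendix

## A Lemmas Needed for the Proof of the Main Theorem

### A.1 A single kick

Let $f>0$ be a probability density with respect to $\gamma$ on $\mathbb R$. Let $\eta\sim f\gamma$ have a finite first moment, and let $\eta'$ be obtained from $\eta$ by the kick rule. Define

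$$\mathcal E(f)=\int_{\mathcal I}\!\int_{\mathcal I}\big(\sqrt{f(a)}-\sqrt{f(a')}\big)^2\varrho(a)\,\gamma(da)\,q(da'),\qquad D(f)=\mathcal E(f)+\mathbb E\big[|\eta|\mathbf 1_{|\eta|>M}\big].$$

The mean force of a kick is $\kappa(\eta)=\varrho(\eta)\,\mathbb E[\eta-\eta'\mid\eta]$.

**Lemma 7.**

*(a) Let $a^0\in[\frac12,\frac32]$ be a constant, and let $a\in[\frac12,\frac32]$ be any random variable. Then*

$$\mathbb E\Big[a^0\eta+a\varrho(\eta)\log\frac{f(\eta')}{f(\eta)}\Big]\le-\frac14D(f)+5M\,\mathbb E(a-a^0)^2+2Me^{-M^2/4}.$$

*(b) We have $0\le\kappa\le3M^2$.*

*(c) We have $(\mathbb E\kappa(\eta)-1)^2\le CM^4D(f)+Ce^{-M^2/4}$.*

*Proof.* (a) We split according to the value of $\eta$.

*Case $\eta\in\mathcal I$.* Put $X=\sqrt{f(\eta')/f(\eta)}-1$. Then

$$a\log\frac{f(\eta')}{f(\eta)}\le2aX=a^0(2X+X^2)-a^0X^2+2(a-a^0)X\le a^0\Big(\frac{f(\eta')}{f(\eta)}-1\Big)-\frac{X^2}4+4(a-a^0)^2.$$

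By the definition of $q$, we have $\mathbb E[\mathbf 1_{\mathcal I}\varrho X^2]=\mathcal E(f)$ and

$$\mathbb E\Big[\mathbf 1_{\mathcal I}\,\varrho(\eta)\Big(\frac{f(\eta')}{f(\eta)}-1\Big)\Big]=\int_{\mathcal I}(\varrho^*-\varrho)f\,d\gamma=-\mathbb E[\eta\mathbf 1_{\mathcal I}].$$

The last expression cancels the term $a^0\eta$. Since $\varrho\le\frac54M$, this case contributes at most $-\frac14\mathcal E(f)+5M\,\mathbb E(a-a^0)^2$.

*Case $\eta<-M$.* Here $\varrho=0$ and $a^0\eta\le-|\eta|/2$.

*Case $\eta>M$.* Write $p=f\gamma$. Using $\log t\le te^{-M^2/4}+M^2/4$,

$$\log\frac{f(\eta-M)}{f(\eta)}=\log\frac{p(\eta-M)}{p(\eta)}-M\eta+\frac{M^2}2\le e^{-M^2/4}\,\frac{p(\eta-M)}{p(\eta)}-\frac{M\eta}4.$$

The ratio $p(\eta-M)/p(\eta)$ has expectation at most one, and $M/2\le a\varrho\le2M$. This case therefore contributes at most $2Me^{-M^2/4}+(\frac32-\frac{M^2}8)\,\mathbb E[\eta\mathbf 1_{\eta>M}]$. Adding the three cases proves (a).

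(b) The upper bound follows from $|\eta-\eta'|\le2M$. Let $m_q$ be the mean of $q$. We have $Z\le\frac14+\frac1{\sqrt{2\pi}}<0.65$ and

$$-Zm_q=\int_{1/4}^Mt\big(t-\tfrac14\big)\gamma(dt)\ge\int_0^Mt^2\gamma(dt)-\frac1{4\sqrt{2\pi}}>0.39.$$

Hence $m_q<-\frac14$. Since $\varrho(\eta)>0$ only if $\eta>-\frac14$, we get $\kappa\ge0$.

(c) Apply Jensen's inequality in the first variable of $\mathcal E(f)$ and use $\varrho^*\ge\frac14$. This gives a constant $c_0\ge0$ with $\int_{\mathcal I}(\sqrt f-c_0)^2d\gamma\le4\mathcal E(f)$. Thus $\|\sqrt f-c_0\mathbf 1_{\mathcal I}\|_{L^2(\gamma)}\le2\sqrt{D(f)}$.

Since $\sqrt f$ is a unit vector, normalizing $c_0\mathbf 1_{\mathcal I}$ at most doubles this distance. Cauchy–Schwarz then gives

$$\|f-\mathbf 1_{\mathcal I}/\gamma(\mathcal I)\|_{L^1(\gamma)}\le8\sqrt{D(f)}.$$

Finally,

$$\int_{\mathcal I}\kappa\,d\gamma=\int_{\mathcal I}\eta(\varrho-\varrho^*)\,d\gamma=\int_{\mathcal I}\eta^2d\gamma=\gamma(\mathcal I)-\sqrt{2/\pi}\,Me^{-M^2/2}.$$

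Together with (b), these two displays prove (c). ∎

### A.2 Dissipation along an epoch

Let $\mu_0$ be the law of $x_0$, and let $K_0=\mathrm{KL}(\mu_0\mid\mu^\star)$. For the rest of Appendix A, assume that $d\mu_0/d\mu^\star$ is bounded above and below by positive constants. Run the process on all of $[0,1]$, ignoring $t^*$.

Define heights by

$$y_i(t)=\frac{G_i(x_0)-s_i^0}{r_i}+\int_0^tu_i,$$

and put $z_t=(x_t,y(t))$ and $s_i(t)=s_i(z_t)$. Then $\dot z_t=w_t$ and $s_i(0)=s_i^0$. All these variables have moments of every order, bounded uniformly in $t$, because the flow is Lipschitz and the kicks have bounded size and rate.

For a subgradient $h$ of $G_i$ at $x_t$, the Lipschitz function $t'\mapsto G_i(x_{t'})-\langle h,x_{t'}\rangle$ is minimal at $t'=t$. Hence $\dot s_i=\langle\bar b_i,w_t\rangle$ for almost every $t$.

Averaging over the probe shows that, given the past, term $i$ kicks along $b_i=b_i(x_t,\xi)$ with intensity $a_i(t)\|b_i\|\varrho(\eta_i)$ per unit mass of $\xi$. Here $\eta_i=\langle b_i,w_t\rangle/\|b_i\|$ and

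$$a_i(t)=1+\frac{\hat s_i(t)}{B_i},\qquad \hat s_i(t)=[s_i^0]_{B_i/4}+\int_0^t\mathbb E_\xi\big[\langle b_i(x_{t'},\xi),w_{t'}\rangle\big]_{2Mr_i}\,dt'.$$

Put $a_i^0=\psi_i'(s_i(t))$ and $\mathrm{err}_i=|s_i-\hat s_i|$. Since $|\hat s_i|\le B_i/2$,

$$(a_i-a_i^0)^2\le|a_i-a_i^0|\le\mathrm{err}_i/B_i,\qquad \big|s_i-[s_i]_{B_i/2}\big|\le\mathrm{err}_i. \tag{4}$$

From now on, $\xi$ is independent of the trajectory. Let $w_t^\perp$ be the component of $w_t$ orthogonal to $b_i$. Let $f_{i,t}\gamma$ be the conditional law of $\eta_i$ given $(z_t,\xi,w_t^\perp)$. Define

$$\mathcal D_i(t)=r_i\,\mathbb E\,D(f_{i,t}),\qquad K(t)=\mathrm{KL}(\mu_{z_t}\mid\hat\mu),\qquad J(t)=\mathbb E\,\mathrm{KL}(\mu_{w_t\mid z_t}\mid\gamma).$$

The sum $H=K+J$ is the KL divergence of the law of $(z_t,w_t)$ from $\hat\mu\otimes\gamma$. In particular, $H(0)=K_0$.

**Lemma 8.** *With $\delta=CMRe^{-M^2/4}$, we have for all $t\le1$*

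$$\mathbb E\,\mathrm{err}_i(t)\le32e^{-M^2/4}+\sqrt2\int_0^t\mathcal D_i, \tag{5}$$

$$K(t)+J(t)+\frac18\sum_i\int_0^t\mathcal D_i\le K_0+\delta. \tag{6}$$

*Proof.* For $|s|\ge B_i/4$, convexity gives $\chi_i(s)\ge B_i/32+(|s|-B_i/4)/4$. Also $\int e^{-\chi_i}\ge1$. Therefore

$$\mathbb E(|s_i^0|-B_i/4)_+\le32e^{-B_i/32}\le32e^{-M^2/4}. \tag{7}$$

Moreover, $(|\langle b_i,w\rangle|-2Mr_i)_+\le\sqrt2\,r_i|\eta_i|\mathbf 1_{|\eta_i|>M}$. Comparing the integral formulas for $s_i$ and $\hat s_i$ gives (5).

We next justify differentiating $H$. Let $\Phi_t$ be the flow of $(z,w)$ between kicks. It is Lipschitz and preserves volume. Since $a_i\le\frac32$, the inflow of probability due to kicks is dominated by a fixed linear operator applied to the current law. By the form of the kick rule, this operator is bounded on $L^\infty$ of Lebesgue measure. Expanding in the number of kicks shows that $(z_t,w_t)$ has a bounded density $p_t$.

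The event that no clock rings gives $p_t\ge e^{-3MR}\,p_0\circ\Phi_{-t}$. Hence $|\log p_t|$ grows at most quadratically, uniformly in $t$. The function $p_t\circ\Phi_t$ equals $p_0$ plus the time integral of inflow minus outflow, so it is absolutely continuous in $t$ at almost every point. The chain rule and Fubini's theorem therefore apply to $\int p_t\log p_t$.

Between kicks, the quantity $F(x)+\sum_ir_iy_i+\frac12\|w\|^2$ is conserved. By (3), the derivative of $\Psi+\frac12\|w\|^2$ is then $\sum_ia_i^0\langle\bar b_i,w\rangle$. Adding the contribution of the kicks, we obtain for almost every $t$

$$H'(t)=\sum_i\mathbb E\Big[\|b_i\|\Big(a_i^0\eta_i+a_i\varrho(\eta_i)\log\frac{f_{i,t}(\eta_i')}{f_{i,t}(\eta_i)}\Big)\Big].$$

Condition on $(z_t,\xi,w_t^\perp)$, which fixes $\|b_i\|$ and $a_i^0$. Lemma 7(a), together with (4) and (5), gives

$$H'(t)\le\sum_i\Big(-\frac14\mathcal D_i(t)+\frac{5\sqrt2Mr_i}{B_i}\,\mathbb E\,\mathrm{err}_i(t)+3Mr_ie^{-M^2/4}\Big)\le\sum_i\Big(-\frac14\mathcal D_i(t)+\frac{\sqrt2}M\int_0^t\mathcal D_i\Big)+\delta.$$

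The $\mathcal D_i$ are bounded, because $\mathcal E\le CM$. Integrating over $[0,t]$ and using $\sqrt2/M\le1/8$ proves (6). ∎

Define the total drop in entropy

$$\Delta=\int_0^1\big(K_0+\delta-K(t)\big)\,dt.$$

By (6), the integrand is at least $J(t)+\frac18\sum_i\int_0^t\mathcal D_i$, which is nonnegative. In particular, $\sum_i\int_0^1(1-t)\mathcal D_i(t)\,dt\le8\Delta$.

Let $\omega(t)=3(1-t)^2$, a probability density on $[0,1]$. Using $\omega\le3(1-t)\le3$ and (5), we obtain

$$\int\omega K\ge K_0-3\Delta,\qquad \int_0^1J\le\Delta,\qquad \sum_i\int\omega\,\mathcal D_i\le24\Delta,\qquad \sum_i\int\omega\,\mathbb E\,\mathrm{err}_i\le C(\Delta+\delta). \tag{8}$$

### A.3 Transport in space–time

Draw $\tau\sim\omega$ independently of the process. Write $z=z_\tau$, $w=w_\tau$ and $\zeta=(\tau,z)$.

Let $\nabla\varphi$ be the map given by (F2) from the law of $\zeta$ to $\omega\otimes\hat\mu$. Put $(\tilde\tau,\tilde z)=\nabla\varphi(\zeta)$ and $\mathcal W^2=\mathbb E\|\tilde z-z\|^2$.

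Given the past, the mean acceleration at time $t$ is $-\mathfrak f_t$, where

$$\mathfrak f_t=(\nabla F(x_t),r_1,\dots,r_n)+\sum_ia_i(t)\,\mathbb E_\xi[\kappa(\eta_i)b_i].$$

**Lemma 9.** *We have $\mathcal W\le2\sqrt{K_0}+\sqrt{2\Delta}$ and*

$$\int\omega K\le6\Delta+\sqrt{24\Delta}\,\mathcal W+\mathcal R,\qquad\text{where}\quad \mathcal R=\mathbb E\big[\langle\mathfrak f_\tau,\tilde z-z\rangle-\Psi(\tilde z)+\Psi(z)\big].$$

*Proof.* **Bound on $\mathcal W$.** Couple $\mu_0$ and $\mu^\star$ optimally, and use the same variables $s_i$ on both sides. Assumption 3(2) and (F1) give

$$W^2(\mu_{z_0},\hat\mu)\le2W^2(\mu_0,\mu^\star)\le4K_0.$$

By (F3), (F4) and (8), $W(\mu_{z_t},\mu_{z_0})\le\sqrt{2\Delta}$ for all $t$. A coupling that keeps time fixed shows that $\mathcal W^2\le\int\omega(t)W^2(\mu_{z_t},\hat\mu)\,dt$. This proves the first claim.

**A smooth test function.** Let $\phi(t,z)$ be smooth and convex, with bounded first and second derivatives and with $\partial_t\phi\ge0$. Define

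$$m(t)=\mathbb E\big\langle(1,w_t),\,(t,z_t)-\nabla\phi(t,z_t)\big\rangle.$$

Since $w_0$ is centered and independent of $z_0$, we have $m(0)=-\mathbb E\,\partial_t\phi(0,z_0)\le0$. Dynkin's formula gives

$$m'(t)=\mathbb E\big[(1,w_t)^\top(I-\nabla^2\phi)(1,w_t)\big]+\mathbb E\langle\mathfrak f_t,\nabla_z\phi-z_t\rangle.$$

Put $\Gamma=-\omega'/\omega=2/(1-t)$. Integration by parts yields

$$\int\omega m'=-3m(0)+\int\omega\Gamma m\ge\int\omega\Gamma m.$$

Let $S=\mathbb E[(1,w)(1,w)^\top\mid\zeta]$ and $\bar w=\mathbb E[w\mid\zeta]$. The last inequality reads

$$\mathbb E\operatorname{tr}(S\nabla^2\phi)\le\mathbb E\operatorname{tr}S+\mathbb E\langle\mathfrak f_\tau,\nabla_z\phi-z\rangle+\mathbb E\big[\Gamma(\tau)\big(\partial_t\phi-\tau+\langle\bar w,\nabla_z\phi-z\rangle\big)\big]. \tag{9}$$

Since $\omega\Gamma^2=12$, the bounds (F4) and (8) give

$$\mathbb E\,\Gamma(\tau)^2=12,\qquad \mathbb E\big[\Gamma(\tau)^2\|\bar w\|^2\big]\le24\Delta. \tag{10}$$

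The right side of (9) is therefore continuous under $L^2$ convergence of $\nabla\phi(\zeta)$.

**Passage to $\varphi$.** Let $\varphi^*$ be the convex conjugate of $\varphi$, and set

$$\varphi_j(\zeta)=\sup\big\{\langle\zeta,\zeta'\rangle-\varphi^*(\zeta'):\ \zeta'\in[0,1]\times\{\|z'\|\le j\}\big\}.$$

For large $j$, this function is finite, convex, Lipschitz and nondecreasing in $t$, so (9) holds for its mollifications. Their gradients converge boundedly and almost everywhere to $\nabla\varphi_j$. Their Hessians are positive semidefinite and converge almost everywhere to $\nabla^2\varphi_j$. By Fatou's lemma, (9) holds for $\varphi_j$.

Almost surely $\tilde\tau\in(0,1)$. Hence, as soon as $j>\|\tilde z\|$, the functions $\varphi_j$ and $\varphi$ agree in a neighborhood of $\zeta$. In all cases $\|\nabla\varphi_j(\zeta)\|\le1+\|\tilde z\|$. Dominated convergence and Fatou's lemma now give (9) for $\phi=\varphi$.

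**Evaluation of the terms.** Let $N=d+n$ and $\Theta=\operatorname{Cov}(w\mid\zeta)$. Then $\det S=\det\Theta$ and $\operatorname{tr}S=1+\|\bar w\|^2+\operatorname{tr}\Theta$. Applying $t\ge1+\log t$ to the eigenvalues of $S\nabla^2\varphi$ gives

$$\operatorname{tr}(S\nabla^2\varphi)\ge N+1+\log\det\Theta+\log\det\nabla^2\varphi.$$

By (F4) and (8),

$$\mathbb E\operatorname{tr}S-\mathbb E\operatorname{tr}(S\nabla^2\varphi)\le2\int\omega J-\mathbb E\log\det\nabla^2\varphi\le6\Delta-\mathbb E\log\det\nabla^2\varphi.$$

The variables $\tau$ and $\tilde\tau$ have the same law. The Jacobian equation in (F2) therefore gives

$$\mathbb E\log\det\nabla^2\varphi=\int\omega K+\mathbb E[\Psi(\tilde z)-\Psi(z)].$$

The function $-\log\omega$ is convex with derivative $\Gamma$, so

$$\mathbb E[\Gamma(\tau)(\tilde\tau-\tau)]\le\mathbb E[\log\omega(\tau)-\log\omega(\tilde\tau)]=0.$$

Finally, (10) gives $\mathbb E[\Gamma(\tau)\langle\bar w,\tilde z-z\rangle]\le\sqrt{24\Delta}\,\mathcal W$. Substituting these four estimates into (9) proves the lemma. ∎

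### A.4 The error in the force

**Lemma 10.** *We have $\mathcal R\le CM^6(\Delta+\delta)+CM^2\sqrt{\Delta+\delta}\;\mathcal W$.*

*Proof.* All quantities are evaluated at time $\tau$. Define

$$\theta_i=\mathbb E[a_i\kappa(\eta_i)\mid\zeta,\xi]-a_i^0.$$

By Lemma 7(b), $a_i^0+\theta_i\ge0$ and $|\theta_i|\le5M^2$. Write

$$a_i\kappa-a_i^0=(a_i-a_i^0)\kappa+a_i^0(\kappa-1).$$

Bound the first part with (4). For the second part, apply Lemma 7(c) conditionally on $(\zeta,\xi,w^\perp)$. Jensen's inequality and (8) then give

$$\sum_ir_i\,\mathbb E\theta_i^2\le CM^4\sum_i\Big(\frac{r_i}{B_i}\,\mathbb E\,\mathrm{err}_i+\int\omega\,\mathcal D_i+r_ie^{-M^2/4}\Big)\le CM^4(\Delta+\delta). \tag{11}$$

Let $\tilde x$ be the first component of $\tilde z$, and let $\tilde s_i=s_i(\tilde z)$. By (3) and the convexity of $F$,

$$\mathcal R\le\sum_i\mathbb E\big[(a_i^0+\theta_i)\langle b_i,\tilde z-z\rangle-\psi_i(\tilde s_i)+\psi_i(s_i)\big].$$

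Since $\bar b_i$ is a subgradient of $s_i$,

$$\langle b_i,\tilde z-z\rangle\le\tilde s_i-s_i+\langle h_i-\bar h_i,\tilde x-x\rangle.$$

We may insert this inequality because $a_i^0+\theta_i\ge0$. Both $a_i^0$ and $\tilde x-x$ are functions of $\zeta$, so $\mathbb E[a_i^0\langle h_i-\bar h_i,\tilde x-x\rangle]=0$. Therefore

$$\mathcal R\le\sum_i\mathbb E\big[\theta_i(\tilde s_i-s_i)-\beta_i\big]+\sum_i\mathbb E\big[\theta_i\langle h_i-\bar h_i,\tilde x-x\rangle\big], \tag{12}$$

where $\beta_i=\chi_i(\tilde s_i)-\chi_i(s_i)-\chi_i'(s_i)(\tilde s_i-s_i)$.

For the first sum, note that $\chi_i$ is convex with a $1/B_i$-Lipschitz derivative. Hence

$$\beta_i\ge\frac{B_i}2\big(\chi_i'(\tilde s_i)-\chi_i'(s_i)\big)^2=\frac{([\tilde s_i]_{B_i/2}-[s_i]_{B_i/2})^2}{2B_i}.$$

Young's inequality and (4) give

$$\theta_i(\tilde s_i-s_i)-\beta_i\le\frac{B_i}2\theta_i^2+5M^2\big(\mathrm{err}_i+(|\tilde s_i|-B_i/2)_+\big).$$

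The variable $\tilde s_i$ has the same law as $s_i^0$. By (7), (8) and (11), the first sum in (12) is at most $CM^6(\Delta+\delta)$.

By Cauchy–Schwarz, the second sum is at most

$$\Big(\sum_ir_i\,\mathbb E\theta_i^2\Big)^{1/2}\Big(\mathbb E\,(\tilde x-x)^\top\sum_i\frac{\operatorname{Cov}_\xi h_i(x,\xi)}{r_i}\,(\tilde x-x)\Big)^{1/2}.$$

Assumption 3(3) and (11) bound this by $CM^2\sqrt{\Delta+\delta}\,\mathcal W$. ∎

## B Proof of Theorem 1

First suppose that $d\mu_0/d\mu^\star$ is bounded above and below by positive constants. Combining (8) with Lemmas 9 and 10 gives

$$K_0\le CM^6(\Delta+\delta)+CM^2\sqrt{\Delta+\delta}\,\sqrt{K_0}.$$

By Young's inequality, $K_0\le CM^6(\Delta+\delta)$. The time $t^*$ is uniform and independent of the process. Convexity of the KL divergence and data processing therefore give

$$\mathrm{KL}(\mu_{x_{t^*}}\mid\mu^\star)\le\int_0^1K(t)\,dt=K_0+\delta-\Delta\le\Big(1-\frac c{M^6}\Big)K_0+2\delta.$$

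Now let $\mu_0$ be any law with $K_0<\infty$. Clip $d\mu_0/d\mu^\star$ to $[1/j,j]$ and normalize. As $j\to\infty$, these laws converge to $\mu_0$ in total variation, and their KL divergences converge to $K_0$ by dominated convergence. An epoch is a Markov kernel, so the output laws also converge in total variation. Lower semicontinuity of the KL divergence completes the proof. ∎

## C Proofs of Corollaries 2 and 3

**Corollary 2.** The function $\log(d\mu_{x^0}/d\mu^\star)$ equals $\sum_iG_i$ up to a constant, so it is $R$-Lipschitz. By (F1), the initial KL divergence is at most $R^2/2$. Iterating Theorem 1 gives

$$\mathrm{KL}(\mu_{x^k}\mid\mu^\star)\le\frac{R^2}2e^{-ck/M^6}+CM^7Re^{-M^2/4}.$$

For the stated $M$ and $k$, each term is at most $\varepsilon/2$. The Wasserstein bound follows from (F1). The expected number of calls is $3MRk$. ∎

**Corollary 3.** Put $\alpha=\varepsilon/W_0^2$, and let $\mu^\star_\alpha$ be the regularized target. By Jensen's inequality, $d\mu_\alpha^\star/d\mu^\star\le e^{\alpha W_0^2/2}=e^{\varepsilon/2}$. Hence every law $\mu$ satisfies

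$$\mathrm{KL}(\mu\mid\mu^\star)\le\mathrm{KL}(\mu\mid\mu_\alpha^\star)+\varepsilon/2.$$

Apply Corollary 2 with accuracy $\varepsilon/2$. ∎

## D Proof of Theorem 4

Rescale so that $\alpha=1$. We take $g_i(x,\xi)=\langle h_i(\xi),x\rangle$, so a call reveals exactly the vector $h_i(\xi)$. It suffices to prove the two terms of the bound separately.

**The term $n\nu^2$.** Let $m=\lceil\nu^2/\Lambda^2\rceil\le n$ and $d=\lfloor n/m\rfloor$. Form $d$ groups of $m$ terms, and let any remaining terms be zero.

Fix $\theta\in\{\pm1\}^d$. For a term in group $j$, let

$$h_i=-\frac{\nu}{\sqrt m}\,\varsigma\,e_j,$$

where $\varsigma$ is a random sign with mean $\theta_j\beta$, and $\beta=4/(\nu\sqrt m)\le\frac12$. Then $G_i(x)=-4\theta_jx(j)/m$. The conditions (2) hold, and $\mu^\star=N(4\theta,I)$.

The $j$-th output coordinate has sign $\theta_j$ with probability at least $0.89$. By Pinsker's inequality, flipping $\theta_j$ changes the law of the transcript and output by at least $1$ in KL divergence. Each call to group $j$ contributes

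$$\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2=\frac{64}{m\nu^2}$$

to this divergence, and the other calls contribute nothing. By the chain rule, group $j$ receives at least $m\nu^2/64$ calls in expectation under $\theta$. Summing over $j$ and using $dm\ge n/2$ gives at least $n\nu^2/128$ calls.

**The term $n\Lambda/\sqrt{\log\Lambda}$.** Let $m=200$, and assume that $\min(\Lambda,\nu)\ge m^2$. Put $N=\lceil\Lambda^2/m^2\rceil$, and give each term its own block of $N$ coordinates.

For $\theta_i\in\{\pm1\}^N$, let $h_i=-\Lambda\theta_{ij}e_{ij}$, with $j$ uniform on $\{1,\dots,N\}$. The blocks are orthogonal and $\Lambda^2/N\le m^2$, so (2) holds.

Under $\mu^\star$, block $i$ has law $N(\Lambda\theta_i/N,I)$. The entries of its mean are at most one in absolute value, and $\Lambda/\sqrt N\ge m/\sqrt2$. Let $b=1+\sqrt{2\log(200N)}$, and consider the event

$$\mathcal A_i=\Big\{\langle x_i,\theta_i\rangle\ge\tfrac m2\sqrt N,\quad\|x_i\|^2\le100N,\quad\|x_i\|_\infty\le b\Big\},$$

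where $x_i$ denotes block $i$ of $x$. Gaussian tail bounds and Markov's inequality give $\mu^\star(\mathcal A_i)\ge0.9$. The output therefore lies in $\mathcal A_i$ with probability at least $0.8$.

Now draw all the signs uniformly at random, and let $Q_i$ be the number of calls to term $i$. Given the transcript and the output, the unrevealed signs are independent and uniform. Their contribution to $\langle x_i,\theta_i\rangle$ is centered, with variance at most $\|x_i\|^2$. On $\mathcal A_i$, the revealed signs contribute at most $bQ_i$. Chebyshev's inequality gives

$$\mathbb P\Big(\mathcal A_i,\ Q_i\le\frac{m\sqrt N}{4b}\Big)\le\frac{100N}{m^2N/16}<0.1.$$

Since $m\sqrt N\ge\Lambda$, we obtain $\mathbb EQ_i\ge0.7\Lambda/(4b)$. Summing over $i$ shows that some choice of signs requires $cn\Lambda/\sqrt{\log\Lambda}$ calls in expectation. ∎

## E Proofs of Corollaries 5 and 6

When $F=\frac\alpha2\|x-\bar x\|^2$, each pair $(x(j),v(j))$ follows its own harmonic motion between kicks, and each $u_i$ is affine in time. During an epoch we store, for each coordinate, the times of its kicks and its state just after them. A present or past value is then recovered by binary search and a closed formula.

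The next clock to ring is chosen from a fixed table. The laws $q$ and $e^{-\chi_i}$ are sampled by rejection in constant expected time.

Suppose that $h_i$ reads and changes at most $c_i\ge1$ known coordinates, and is computed in time $O(c_i)$. Then an epoch takes expected time $\tilde O(d+\sum_ir_ic_i)$. By Corollary 2, so does the whole algorithm.

**Corollary 5.** We have $\|h_i\|\le\|A_i\|\le\|A\|$ and

$$\sum_i(G_i(x)-G_i(x'))^2\le\|A(x-x')\|^2,$$

and there is no noise. Take $r_i=\max(1,\|A\|/\sqrt\alpha)$ and $c_i=O(\mathrm{nnz}(A_i))$. ∎

**Corollary 6.** Here $\alpha=\sigma^{-2}$. Use one term per edge $e=\{j,j'\}$, with $c_e=2$ and

$$r_e=\max\big(1,\ \lambda\sigma\sqrt{\deg j+\deg j'}\big).$$

Assumption 3(1) holds because $\|h_e\|\le\sqrt2\lambda$, and 3(3) is trivial. For $p=x-x'$, Cauchy–Schwarz gives

$$\sum_{e=\{j,j'\}}\frac{\lambda^2(p(j)-p(j'))^2}{r_e^2}\le\alpha\sum_{e=\{j,j'\}}\Big(\frac{p(j)^2}{\deg j}+\frac{p(j')^2}{\deg j'}\Big)\le\alpha\|p\|^2,$$

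which proves 3(2). Finally, $\sum_er_e\le|E|+\lambda\sigma\sum_j\deg(j)^{3/2}$. ∎
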